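# The Price of Smooth Subspace Selection on Fixed-Rank Matrix Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent tangent subspace descent scheme for rank-$r$ matrices uses a discontinuous decomposition of the tangent space. We show that the discontinuity cannot be removed without cost. For $r=2$ or $r\ge4$, every continuous decomposition has a subspace of dimension at least $2(n-r)-O(\log d)$, where $n$ is the shorter side of the matrix and $d$ is the dimension of the manifold. For square matrices this is asymptotically twice the largest subspace of that scheme. The bound is sharp for $r=2$, up to the logarithmic term. When $r\ge4$ is twice a prime power and $n$ is large, every continuous decomposition also contains directions of rank at least $r$, whereas the discontinuous scheme needs only rank two. Small continuous subspaces do exist if they may overlap. In the low-rank regime, their least total dimension is exactly the number of parameters of the Burer–Monteiro factorization.

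## 1 Introduction

This paper proves limitations on randomized subspace methods for

$$\min_{X\in M} f(X), \tag{1}$$

where $M$ is either the manifold $\mathbb S^{n,r}_+$ of $n\times n$ positive semidefinite (PSD) matrices of rank $r$, or the manifold $\mathbb R^{m\times n}_r$ of $m\times n$ matrices of rank $r$. Throughout, $1\le r<n\le m$.

Block coordinate descent in Euclidean space splits the variables once and reuses the splitting at every point. Tangent Subspace Descent (TSD), due to Gutman & Ho-Nguyen (2023), instead splits each tangent space. Its instances on the orthogonal group (Shalit & Chechik, 2014), the Stiefel manifold (Gutman & Ho-Nguyen, 2023) and the positive definite cone (Darmwal & Rajawat, 2023) use smoothly varying splittings. Han et al. (2024) treat $\mathbb S^{n,r}_+$ through the $nr$ entries of a factor $Y$ in the Burer–Monteiro (2003) factorization $X=YY^\top$. Those directions are redundant and depend on the factor.

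The manuscript *Randomized Subspace Methods for Optimization on Fixed-Rank Matrix Manifolds*, which we call RSM, builds an orthogonal splitting from singular vectors. Its subspaces have dimension $1$, $n-r$ or $m-r$, and consist of matrices of rank at most two. RSM proves that this rule is not smooth. We ask whether some other rule could have the same advantages and be smooth. There are three answers.

1. *Dimension.* For $r=2$ or $r\ge4$, every continuous splitting has a subspace of dimension $2(n-r)-O(\log\dim M)$ or more (Theorem 4.1). On $\mathbb S^{n,2}_+$, this subspace is almost the entire tangent space.
2. *Rank.* For $r=4,6,8,10,14,16,\dots$ and large $n$, every continuous splitting has a subspace containing a matrix of rank at least $r$ (Theorem 5.1).
3. *Redundancy.* For $r$ small relative to $\sqrt n$, small continuous subspaces that span the tangent space have total dimension at least $nr$ on $\mathbb S^{n,r}_+$, and at least $(m+n)r$ on $\mathbb R^{m\times n}_r$. Both bounds are attained (Theorem 5.2).

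We know of no earlier lower bounds of this kind for fixed-rank manifolds. The closest topological results concern splittings of tangent bundles of projective spaces (Glover et al., 1982) and of canonical bundles over flag manifolds (Stong, 1982). The literature on independent vector fields, surveyed by Sankaran (2018), concerns trivial summands. Here every summand may be nontrivial.

Our main proof has two ingredients. The first (*spinor integrality*) comes from the non-embedding and non-immersion theorems of Atiyah & Hirzebruch (1959) and Mayer (1965). The second (*a 2-adic residue count*) converts that integrality into a constraint that can be added over summands. The guiding idea is that bundles of small rank behave like group representations. Dwyer & Zabrodsky (1987) established this for classifying spaces of $p$-groups, and we need a quantitative analogue on a finite-dimensional space. For the other two theorems we use a Borsuk–Ulam argument of Dol'nikov & Karasev (2011), an observation of Flanders (1962), and the $\gamma$-operations of Atiyah (1962).

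Section 2 describes the tangent bundles, and Section 3 defines continuous rules. Section 4 treats dimension, and Section 5 treats rank and redundancy. Section 6 records what remains open. Proofs are in the appendices.

## 2 Preliminaries: Tangent Bundles of Fixed-Rank Manifolds

Let $\mathrm{St}(n,r)$ be the Stiefel manifold and $\mathrm{Gr}(n,r)$ the Grassmannian of $r$-planes in $\mathbb R^n$. We embed $\mathrm{Gr}(n,r)$ in $M$ by sending a plane to its orthogonal projector, padded with zero rows in the rectangular case. Let $\gamma$ be the bundle whose fiber at $X\in M$ is the row space of $X$. The following notation covers both manifolds.

| $M$ | $a$ | $\mathcal G$ | $g=\operatorname{rank}\mathcal G$ |
|---|---|---|---|
| $\mathbb S^{n,r}_+$ | $n$ | $\Lambda^2\gamma$ | $r(r-1)/2$ |
| $\mathbb R^{m\times n}_r$ | $m+n$ | $\gamma\otimes\gamma$ | $r^2$ |

We put
$$d:=\dim M=ar-g,\qquad \ell:=\lceil\log_2d\rceil,\qquad N:=n-r.$$
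Note that $g\le d$. The factorizations $X=YY^\top$ and $X=Y_1Y_2^\top$ have $ar$ parameters, of which $g$ are redundant.

**Lemma 2.1** (Tangent Bundle; proof in Appendix A). *There is an isomorphism $TM\oplus\mathcal G\cong\gamma^{\oplus a}$.*

Thus $TM$ is a difference of bundles associated to representations of $O(r)$. The negative term $-\mathcal G$ drives all of our obstructions.

## 3 Continuous Subspace Selection Rules

A *continuous spanning family* is a list of nonzero continuous subbundles $S^1,\dots,S^J\subseteq TM$, called *blocks*, whose fibers span every tangent space. Its *redundancy* is $\sum_i\dim S^i-d$, where $\dim$ denotes fiber dimension. A *continuous decomposition* is a family of redundancy zero. We do not require orthogonality, so our results hold for every Riemannian metric.

RSM works with horizontal subspaces on a total space whose quotient is $M$. A horizontal decomposition that is smooth in the sense of RSM, and independent of the representative, descends to a continuous decomposition on $M$. Rules that depend on the representative are outside our scope.

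**Proposition 3.1** (Upper Bound; proof in Appendix A). *For every metric, $M$ has a smooth orthogonal decomposition whose blocks have dimension at most $r(n-r)$.*

## 4 The Dimension of Continuous Subspaces

**Theorem 4.1** (Dimension Lower Bound). *If $r=2$ or $r\ge4$, then every continuous decomposition on $M$ has a block of dimension greater than*
$$2(n-r)-12\ell-64.$$

The proof uses continuity only on $\mathrm{Gr}(n,r)\subset M$. A rule with smaller blocks must therefore be discontinuous at a matrix whose nonzero singular values all coincide. This is where RSM exhibits the discontinuity of its own rule.

Combining the theorem with Proposition 3.1, and applying it to a subbundle and its complement, gives the following.

**Corollary 4.2** (Rank Two). *For $r=2$, the least possible dimension of the largest block is $2(n-2)-O(\log d)$. Every continuous subbundle of $T\mathbb S^{n,2}_+$ has dimension or codimension less than $12\ell+67$.*

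The next two subsections give the ingredients of Theorem 4.1. All proofs are in Appendix B.

### 4.1 Weight Lists

We may assume $N\ge4$. Put $s=1$ if $r=2$, put $s=2$ if $r\ge4$, and let $\nu=N+2s$. The manifold of $s$ mutually orthogonal oriented planes in $\mathbb R^\nu$ is
$$\mathcal F:=\mathrm{St}(\nu,2s)/SO(2)^s.$$
We pull bundles back along
$$\mathcal F\to\mathrm{Gr}(\nu,2s)\to\mathrm{Gr}(n,r)\to M, \tag{2}$$
where the middle map adds a fixed copy of $\mathbb R^{r-2s}$. The oriented planes are complex line bundles $L_1,\dots,L_s$, and $\gamma$ pulls back to $L_1\oplus\dots\oplus L_s\oplus\mathbb R^{r-2s}$.

Take formal variables $x_j$, and put $z_j=\exp(x_j)$ and $y_j=z_j-1$. A series in $\mathbb Q[[x]]$ *represents* the cohomology class obtained by substituting $x_j=c_1(L_j)$. We write $\equiv_N$ for agreement in all total degrees below $N$. This relation is the same in the variables $x$ and $y$.

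**Lemma 4.3** (Integrality). *If $w\in\mathbb Q[[x]]$ represents the Chern character of a complex bundle on $\mathcal F$, then $w\prod_j(1+z_j)$, expanded in $y$, has integer coefficients in all total degrees below $N$.*

A *weight list* for a real bundle $E$ on $\mathcal F$ is a finitely supported function $\mu:\mathbb Z^s\to\frac14\mathbb Z$, with $\mu_{-\lambda}=\mu_\lambda$, such that some series $\chi$ representing $\operatorname{ch}(E\otimes\mathbb C)$ satisfies
$$\chi\equiv_N\sum_\lambda\mu_\lambda z^\lambda.$$
Weight lists are not unique, and their entries may be negative.

**Lemma 4.4** (Existence of Weight Lists). *Every real bundle pulled back from $\mathrm{Gr}(\nu,2s)$ has a weight list.*

### 4.2 An Additive Constraint on Small Bundles

Define
$$h(\mu):=\frac12\sum_{\lambda_1,\dots,\lambda_s\text{ all odd}}\mu_\lambda.$$
For a real representation of $SO(2)^s$, this counts the pairs $\pm\lambda$ of weights with all entries odd. The next result says that small bundles have nearly the same range of values, to high 2-adic precision.

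**Proposition 4.5** (Weights of Small Bundles). *Let $\mu$ be any weight list of a real bundle of rank $k$ on $\mathcal F$. Let $\tau\ge3$ be an integer with $\lfloor k/2\rfloor+2+6\tau\le N$. Then $8h(\mu)\equiv8j\pmod{2^\tau}$ for an integer $j$ satisfying*
$$-1\le j\le\lfloor k/2\rfloor\quad(s=1),\qquad\qquad 0\le j\le\lfloor k/2\rfloor+2\quad(s=2).$$

The tangent bundle violates the sum of these constraints. It has a weight list with $h>d/2$ when $r=2$, and one with $h<0$ when $r\ge4$.

## 5 The Rank and Redundancy of Continuous Subspaces

This section treats two other measures of the cost of a rule. Proofs are in Appendix C.

### 5.1 Rank of the Search Directions

A large block could still be useful if all its elements were matrices of small rank. Continuity limits this too.

**Theorem 5.1** (Rank Lower Bound). *Let $r\ge4$, and suppose that $r$ is even or that $M=\mathbb S^{n,r}_+$. Let $q$ be the largest prime power dividing $\lfloor r/2\rfloor$. There is a constant $n_0(r)$ such that, if $n\ge n_0(r)+12\ell$, then every continuous decomposition has a block containing, at some point, a matrix of rank at least $2q$.*

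The bound $2q$ is always at least four, and it tends to infinity with $r$. It equals $r$ when $r$ is twice a prime power.

### 5.2 Overlapping Subspaces

Varying one row of a factor gives smooth blocks that do not depend on the factor. On $\mathbb S^{n,r}_+$ they are
$$\{e_iv^\top+ve_i^\top:v\in\operatorname{range}X\},\qquad i\le n. \tag{3a}$$
On $\mathbb R^{m\times n}_r$ they are
$$\{e_iv^\top:v\in\operatorname{range}X^\top\},\quad i\le m,\qquad\qquad\{ue_j^\top:u\in\operatorname{range}X\},\quad j\le n. \tag{3b}$$
In each case there are $a$ blocks of dimension $r$, and they span $TM$. The redundancy is therefore $g$. Allowing much larger blocks does not save even one dimension.

**Theorem 5.2** (Optimal Redundancy). *Let $\kappa=\lfloor(n-r)/2\rfloor-\ell-2$. A continuous spanning family whose blocks have dimension at most $\kappa$ has redundancy at least $\min\{g,\kappa+1\}$.*

*Consequently, if $g\le\kappa+1$ and $r\le b\le\kappa$, the least total dimension of a continuous spanning family with blocks of dimension at most $b$ is exactly $ar$.*

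Taking redundancy zero shows that for $r=3$ every continuous decomposition has a block of dimension greater than $\kappa$.

## 6 Discussion

In the ranges covered above, a rule with small blocks must be discontinuous, depend on a representative, or be redundant. RSM takes the first option, and (3) takes the third at the least possible cost. These are statements about subspaces, not lower bounds on running time.

The optimal block dimension is determined here, up to a logarithmic term, only for $r=2$. For $r\ge4$ it lies between $2(n-r)-O(\log d)$ and $r(n-r)$, and we have not closed this gap. For $r=3$, our bound does not exclude a continuous decomposition with blocks of dimension $n-r$. Theorem 5.1 omits rectangular matrices of odd rank, and its constant $n_0(r)$ is not explicit.

## A Supplement to Sections 2 and 3

*Proof of Lemma 2.1.* In the PSD case, tangent vectors are the symmetric matrices whose compression to $\gamma^\perp$ vanishes. Hence
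$$TM\cong\operatorname{Sym}^2\gamma\oplus(\gamma\otimes\gamma^\perp).$$
Adding $\Lambda^2\gamma$ gives $\gamma\otimes(\gamma\oplus\gamma^\perp)\cong\gamma^{\oplus n}$.

In the rectangular case, tangent vectors at $X$ are the matrices that map $\ker X=\gamma^\perp$ into $\operatorname{range}X$. The matrix $X$ identifies $\gamma$ with its range, so
$$TM\cong\gamma^{\oplus m}\oplus(\gamma\otimes\gamma^\perp). \tag{4}$$
Adding $\gamma\otimes\gamma$ gives $\gamma^{\oplus(m+n)}$. ∎

*Proof of Proposition 3.1.* In the rectangular case, use (4). The PSD manifold deformation retracts onto $\mathrm{Gr}(n,r)$, which has dimension $r(n-r)$. Its tangent bundle is therefore the sum of a bundle of that rank and trivial line bundles, and this splitting can be taken smooth. In both cases, Gram–Schmidt orthogonalization of the blocks preserves smoothness and dimensions. ∎

## B Supplement to Section 4

We use three standard facts.

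**(F1)** Let $\mathcal F$ be the transverse zero set of a section of a sum of complex line bundles $\bigoplus_lH_l$ on a closed manifold $P$. If a complex bundle on $\mathcal F$ has Chern character $w|_{\mathcal F}$, where $w\in H^*(P;\mathbb Q)$, then $w\prod_l(1-\exp(-c_1(H_l)))$ lies in $\operatorname{ch}K(P)$. This is the Riemann–Roch formula for the embedding (Karoubi, 1978, Ch. V).

**(F2)** The rational cohomology of $\mathrm{Gr}(\nu,2s)$ is generated by the Pontryagin classes of its tautological bundle (Borel, 1953).

**(F3)** Let $E$ be an oriented real bundle of rank $k$, with formal roots $\pm\theta_i$, and let $c$ be an integral lift of $w_2(E)$. Then the spinor bundle of the corresponding $\mathrm{Spin}^c$ structure has Chern character $2^{\lfloor k/2\rfloor}\exp(c/2)\prod_i\cosh(\theta_i/2)$ (Lawson & Michelsohn, 1989).

### B.1 Weight Lists

*Proof of Lemma 4.3.* Embed $\mathcal F$ in $P=(\mathbb{CP}^{\nu-1})^s$. The $j$th plane, with oriented orthonormal basis $(a_j,b_j)$, is sent to the line through $v_j=a_j-ib_j$. Then $L_j$ is the restriction of the $j$th tautological bundle. The image is cut out by the equations
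$$v_j^\top v_j=0\quad(j\le s),\qquad\text{and, if }s=2,\quad v_1^\top v_2=v_1^\top\bar v_2=0.$$
The left sides are sections of $L_j^{-2}$, $L_1^{-1}L_2^{-1}$ and $L_1^{-1}L_2$. Together with the numbers $\|v_j\|^2$, their real and imaginary parts are linear coordinates on the Gram matrix of the vectors $a_j,b_j$. The Gram map is a submersion at orthonormal frames, so the zero set is transverse.

We have $K(P)=\mathbb Z[y]/(y_1^\nu,\dots,y_s^\nu)$. Put $u=w\prod_j(1+z_j)$. By (F1), the series $\Delta u$ has integer coefficients in total degrees below $\nu$, where
$$\Delta=1-z_1\quad(s=1),\qquad \Delta=(1-z_1)(1-z_2)(1-z_1z_2)(1-z_1/z_2)\quad(s=2).$$
The series $\Delta$ lies in $\mathbb Z[[y]]$. Its lowest homogeneous part is, up to sign, $y_1$ or $y_1y_2(y_1+y_2)(y_1-y_2)$. This is a primitive polynomial of degree $s^2$. By Gauss's lemma and induction on the degree, the homogeneous parts of $u$ of degree below $\nu-s^2$ are integral. Finally, $\nu-s^2\ge N$. ∎

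*Proof of Lemma 4.4.* By (F2), $\operatorname{ch}(E\otimes\mathbb C)$ is represented by a polynomial $\chi$ in $x_1^2,\dots,x_s^2$. By Lemma 4.3,
$$\chi\equiv_N A(z)\Big/\prod_j(1+z_j)\qquad\text{for some }A\in\mathbb Z[z].$$
Sum this relation over the $2^s$ substitutions $z_j\mapsto z_j^{\pm1}$, all of which fix $\chi$. In one variable,
$$\frac{A(z)}{1+z}+\frac{A(z^{-1})}{1+z^{-1}}=\frac{A(z)+zA(z^{-1})}{1+z}.$$
This is an integral Laurent polynomial, since the numerator vanishes at $z=-1$. Applying this in each variable shows that $2^s\chi$ agrees below degree $N$ with an integral Laurent polynomial invariant under the substitutions. Its coefficients, divided by $2^s$, form a weight list. ∎

### B.2 A 2-adic Residue Count

Let $\mathcal O=\mathbb Z_2[\omega]$, where $\omega^2+\omega+1=0$. This is a discrete valuation ring with residue field $\mathbb F_4$, and we normalize its valuation by $v(2)=1$. In this subsection we specialize
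$$z_1=1+2t,\qquad z_2=1+2\omega t, \tag{5}$$
and put $\varphi_\lambda=(1+z^\lambda)/2$. When $s=1$, read $\lambda_2=0$.

**Lemma B.1.** *Let $\sigma\in\mathbb Z^s$, and let $(b_\lambda)$ be a finitely supported family of integers. Suppose that $\psi=\sum_i\psi_it^i\in\mathcal O[\frac12][[t]]$ satisfies*
$$\psi_0=1,\qquad \psi^8=z^\sigma\prod_\lambda\varphi_\lambda^{b_\lambda},\qquad v(\psi_i)\ge i-K\quad(i<N),$$
*where $K\ge0$ and $\tau\ge1$ are integers with $K+6\tau\le N$. Then there is an integer $j\in[0,K]$ such that*
$$\sum_{\lambda_1,\dots,\lambda_s\text{ all odd}}b_\lambda\equiv8j\pmod{2^\tau}.$$

*Proof.* Put $R=\mathcal O/2^\tau$. We proceed in three steps.

*1. The logarithmic derivative has small degree over $R$.* Let $\mathcal A$ be the ring of series $\sum c_it^i\in\mathcal O[[t]]$ with $v(c_i)\ge i/2$ for all $i$. Every element of $\mathcal A$ reduces to a polynomial over $R$ of degree less than $2\tau$.

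Let $\alpha_\lambda\in\{0,1,\omega,\omega^2\}$ be congruent to $\lambda_1+\omega\lambda_2$ modulo 2. Since $z^\lambda$ is a power series in $2t$ over $\mathcal O$,
$$\varphi_\lambda=1+\alpha_\lambda t+\varepsilon_\lambda,\qquad \varepsilon_\lambda\in\mathcal A\cap2\mathcal O[[t]],\qquad \varphi_\lambda'\in\mathcal A.$$
Put
$$D=(1+t^3)^\tau=\big((1+t)(1+\omega t)(1+\omega^2t)\big)^\tau.$$
In $R[[t]]$ we have
$$D\,\frac{\varphi'_\lambda}{\varphi_\lambda}=\sum_{i=0}^{\tau-1}\varphi_\lambda'\cdot(-\varepsilon_\lambda)^i\cdot\frac{D}{(1+\alpha_\lambda t)^{i+1}},$$
which is a polynomial of degree less than $5\tau$. Also $(z^\sigma)'/z^\sigma\in\mathcal A$. Define
$$H:=8\frac{\psi'}{\psi}=\frac{(z^\sigma)'}{z^\sigma}+\sum_\lambda b_\lambda\frac{\varphi'_\lambda}{\varphi_\lambda}\in\mathcal O[[t]].$$
Then $DH$ reduces to a polynomial over $R$ of degree less than $5\tau$.

*2. A truncation of $\psi$ solves the same equation over $R$.* Multiply $\sum_{i<N}\psi_it^i$ by the least nonnegative power of 2 that makes it integral, and call the result $F$. Since $\psi_0=1$, the reduction $\bar F\in\mathbb F_4[t]$ is nonzero. The coefficient bounds give $\deg\bar F\le K$, and they give $\deg F<K+\tau$ over $R$.

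We have $8F'\equiv HF\pmod{t^{N-1}}$ over $\mathcal O$. Over $R$, both $8DF'$ and $(DH)F$ are polynomials of degree at most $K+6\tau-2\le N-2$. They are therefore equal.

Let $\mathcal B$ be the localization of $R[t]$ at the polynomials that are nonzero modulo 2. Over $R$, each of $F$, $D$, $z^\sigma$ and $\varphi_\lambda$ is such a polynomial. Hence
$$8\frac{F'}F=\frac{(z^\sigma)'}{z^\sigma}+\sum_\lambda b_\lambda\frac{\varphi_\lambda'}{\varphi_\lambda}\qquad\text{in }\mathcal B. \tag{6}$$

*3. Residues.* Let $\alpha=1$ if $s=1$, and let $\alpha=\omega^2$ if $s=2$. Then $\alpha_\lambda=\alpha$ exactly when $\lambda_1,\dots,\lambda_s$ are all odd. Expansion in $u=1+\alpha t$ maps $\mathcal B$ to $R((u))$.

A unit $U$ of $\mathcal B$ can be written as $u^jU_0(1+\eta)$. Here $j$ is the order at $u=0$ of its reduction modulo 2, $U_0\in R[[u]]^\times$, and $\eta\in2R((u))$. The form $d\eta/(1+\eta)$ is a finite sum of forms $\pm\eta^i\,d\eta$. Each has residue zero, because after lifting $\eta$ to $\mathcal O((u))$ we can write $\eta^i\,d\eta=d(\eta^{i+1})/(i+1)$. Thus $\operatorname{Res}(dU/U)=j$ in $R$.

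Modulo 2 we have $z^\sigma=1$ and $\varphi_\lambda=1+\alpha_\lambda t$. Taking residues in (6) gives
$$8\operatorname{ord}_{u=0}\bar F\equiv\sum_{\alpha_\lambda=\alpha}b_\lambda\pmod{2^\tau}.$$
The order lies in $[0,K]$, since $\bar F$ is a nonzero polynomial of degree at most $K$. ∎

### B.3 The Dimension Bound

*Proof of Proposition 4.5.* Let $E$ be the bundle. The manifold $\mathrm{St}(\nu,2s)$ is $(N-1)$-connected and $N\ge4$. Hence $\mathcal F$ is simply connected, $H^2(\mathcal F;\mathbb Z)$ is generated by the classes $c_1(L_j)$, and $H^3(\mathcal F;\mathbb Z)=0$. So $E$ is orientable, and $w_2(E)$ has an integral lift $c\cdot x$ with $c\in\mathbb Z^s$.

Let $\chi$ be the series in the definition of $\mu$, and let $\chi_i$ be its part of degree $i$ in $x$. Write $\log\cosh(\theta/2)=\sum_{i\ge1}\beta_i\theta^{2i}$. Since $\frac12(2i)!\,\chi_{2i}$ represents the power sum $\sum_l\theta_l^{2i}$, the class $\prod_l\cosh(\theta_l/2)$ is represented by
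$$\exp\Big(\frac12\sum_{i\ge1}\beta_i(2i)!\,\chi_{2i}\Big)\equiv_N\prod_\lambda\cosh(\lambda\cdot x/2)^{\mu_\lambda/2}.$$

Put $K=\lfloor k/2\rfloor+s$ and
$$\psi=\exp(c\cdot x/2)\prod_{j=1}^s\frac{1+z_j}2\,\prod_\lambda\cosh(\lambda\cdot x/2)^{\mu_\lambda/2}.$$
By (F3) and Lemma 4.3, $2^K\psi$ has integer coefficients in $y$ below degree $N$. The specialization (5) sets $y_1=2t$ and $y_2=2\omega t$, so it gives $v(\psi_i)\ge i-K$ for $i<N$.

Next, $\cosh(\lambda\cdot x/2)=z^{-\lambda/2}\varphi_\lambda$, and $\sum_\lambda\mu_\lambda\lambda=0$ by symmetry. Therefore
$$\psi^8=z^{4c}\prod_{j=1}^s\varphi_{e_j}^8\prod_\lambda\varphi_\lambda^{4\mu_\lambda},$$
and all exponents are integers. Lemma B.1 applies. The exponents of the weights with all entries odd sum to $8h(\mu)+8$ if $s=1$, and to $8h(\mu)$ if $s=2$. This gives the two stated ranges. ∎

*Proof of Theorem 4.1.* Suppose that every block has dimension $k_i\le2N-12\ell-64$. Then $N>32$. With $\tau=\ell+5$, every block satisfies $\lfloor k_i/2\rfloor+2+6\tau\le N$.

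Pull the decomposition back along (2). By Lemma 2.1, the weights of $\gamma^{\oplus a}$ minus those of $\mathcal G$ form a weight list $\mu^T$ for $TM$. Choose weight lists $\mu^1,\dots,\mu^{J-1}$ for all but the last block by Lemma 4.4. Then $\mu^J:=\mu^T-\sum_{i<J}\mu^i$ is a weight list for the last block.

The value $h(\mu^T)$ is an integer, computed below. Proposition 4.5 gives integers $j_i$, in the ranges stated there, with
$$\sum_ij_i\equiv h(\mu^T)\pmod{2^{\ell+2}}. \tag{7}$$
The modulus is at least $4d$.

*Case $r=2$.* The weights of $\gamma\otimes\mathbb C$ are $\pm1$, and all weights of $\mathcal G\otimes\mathbb C$ are even. Hence $h(\mu^T)=a=(d+g)/2$, with $g\in\{1,4\}$. Also $-d\le-J\le\sum_ij_i\le d/2$. Thus
$$0<h(\mu^T)-\sum_ij_i\le\tfrac32d+2<4d,$$
contradicting (7).

*Case $r\ge4$.* The nonzero weights of $\gamma\otimes\mathbb C$ are $(\pm1,0)$ and $(0,\pm1)$. The weights of $\mathcal G\otimes\mathbb C$ with both entries odd are the four weights $(\pm1,\pm1)$. Each occurs once in $\Lambda^2\gamma$ and twice in $\gamma\otimes\gamma$. Hence $h(\mu^T)\in\{-2,-4\}$. Since $0\le j_i\le\lfloor k_i/2\rfloor+2\le2k_i$,
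$$0<\sum_ij_i-h(\mu^T)\le2d+4<4d,$$
again contradicting (7). ∎

## C Supplement to Section 5

### C.1 Rank of the Search Directions

A *$p$-toral group* is a compact Lie group whose identity component is a torus and whose component group is a $p$-group. We use the following result, stated as Lemma 1 by Dol'nikov & Karasev (2011).

**(F4)** Let $G$ be $p$-toral, and let $W$ be a finite-dimensional real representation of $G$. There is an integer $n(G,W)$ such that every continuous equivariant map from an $(n(G,W)-1)$-connected free $G$-space to $W$ takes a value in the fixed subspace $W^G$.

Our choice of $G$ below also comes from their work on quadratic forms.

*Proof of Theorem 5.1.* Take $n_0(r)\ge3r^2+r+64$. By Theorem 4.1, some block $E$ has dimension
$$k>n-r+3r^2. \tag{8}$$
Suppose that every matrix in every fiber of $E$ has rank at most $\rho:=2q-1$. Note that $\rho<r$.

*1. Quadratic forms attached to $E$.* For $V\in\mathrm{St}(n,r)$, let $U$ be $V$, padded with zero rows in the rectangular case, and put $X=UV^\top$. A tangent vector $Z\in T_XM$ is determined by
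$$A(Z)=U^\top ZV,\qquad Y_1(Z)=(I-VV^\top)Z^\top U,\qquad Y_2(Z)=(I-UU^\top)ZV.$$
In the PSD case we omit $Y_2$ throughout. Give $T_XM$ the squared norm $\|A(Z)\|_F^2+\sum_l\|Y_l(Z)\|_F^2$, which depends only on $X$. For an orthonormal basis $Z_1,\dots,Z_k$ of $E_X$, define
$$Q_l(V)=\sum_{i=1}^kY_l(Z_i)^\top Y_l(Z_i).$$
These matrices are independent of the basis and continuous in $V$. They satisfy $Q_l(VO)=O^\top Q_l(V)O$ for $O\in O(r)$. Bessel's inequality, applied to each entry of $A$, gives $\sum_i\|A(Z_i)\|_F^2\le r^2$. Hence
$$k\le r^2+\sum_l\operatorname{Tr}Q_l(V). \tag{9}$$

*2. Few eigenvalues are large.* For a unit vector $w\in\mathbb R^r$, Bessel's inequality also gives
$$w^\top Q_lw\le\dim\{Y_l(Z)w:Z\in E_X\}. \tag{10}$$
In particular, all eigenvalues of $Q_1$ are at most $n-r$.

Let $B_0$ have maximal rank in the linear space $Y_l(E_X)$. That rank is at most $\rho$. Every $B$ in this space maps $\ker B_0$ into $\operatorname{range}B_0$, since otherwise $B_0+tB$ would have larger rank for small $t\ne0$ (Flanders, 1962). By (10), $w^\top Q_lw\le\rho$ for all unit vectors $w\in\ker B_0$. Hence the sum $\mathcal W_l$ of the eigenspaces of $Q_l$ with eigenvalue above $\rho$ has dimension at most $\rho$.

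*3. Symmetry at one point.* Let $G=SO(2)^q\rtimes\mathbb Z/q$ act on $\mathbb R^{2q}$ by rotating and cyclically permuting $q$ orthogonal planes. This group is $p$-toral. The representation is irreducible, because the planes are inequivalent irreducible representations of the torus and are permuted transitively. Let $G$ act on $\mathbb R^r$ by copies of this representation, plus one trivial line if $r$ is odd.

The free $G$-space $\mathrm{St}(n,r)$ is $(n-r-1)$-connected. After enlarging $n_0(r)$, (F4) gives a $V$ at which all the $Q_l(V)$ are $G$-invariant. Each $\mathcal W_l$ is then an invariant subspace of dimension less than $2q$.

If $r$ is even, this forces $\mathcal W_l=0$. Then $\operatorname{Tr}Q_l\le r\rho$, and (9) gives $k\le3r^2$. If $r$ is odd, we are in the PSD case and $\dim\mathcal W_1\le1$. Then (9) gives $k\le n-r+2r^2$. Both conclusions contradict (8). ∎

### C.2 Overlapping Subspaces

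Let $L$ be the tautological real line bundle on $\mathbb{RP}^N$, and put $\xi=L\otimes\mathbb C-1$. By Adams (1962, Thm. 7.3), $\widetilde K(\mathbb{RP}^N)$ is cyclic of order $2^{\lfloor N/2\rfloor}$, it is generated by $\xi$, and $\xi^2=-2\xi$. For a real bundle $E$ of rank $k$, write
$$E\otimes\mathbb C=k+\iota(E)\xi.$$
The residue $\iota(E)$ modulo $2^{\lfloor N/2\rfloor}$ is additive in $E$.

**Lemma C.1.** *If $k\le\lfloor N/2\rfloor$, then $\iota(E)$ is congruent modulo $2^{\lfloor N/2\rfloor-k}$ to an integer in $[0,k]$.*

*Proof.* Represent $\iota(E)$ by an integer $u>k$. The total $\gamma$-operation of $u\xi$ is $(1+\xi t)^u$, and its terms of degree above $k$ vanish because $E\otimes\mathbb C$ has rank $k$ (Atiyah, 1962). The term of degree $k+1$ gives $(-2)^k\binom u{k+1}\xi=0$. Thus $2^{\lfloor N/2\rfloor-k}$ divides $\binom u{k+1}$. The partial fraction identity
$$\binom u{k+1}^{-1}=(k+1)\sum_{j=0}^k\frac{(-1)^{k-j}\binom kj}{u-j}$$
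then shows that $2^{\lfloor N/2\rfloor-k}$ divides $u-j$ for some $j\in[0,k]$. ∎

*Proof of Theorem 5.2.* Suppose that the redundancy $\delta$ satisfies $\delta<g$ and $\delta\le\kappa$. The kernel $S^0$ of the sum map $\bigoplus_{i\ge1}S^i\to TM$ is a bundle of rank $\delta$, and
$$TM\oplus S^0\cong\bigoplus_{i\ge1}S^i.$$

Identify $\mathbb R^n$ with the polynomials of degree less than $n$. For nonzero polynomials $P$ of degree at most $N$, the formula
$$[P]\mapsto\operatorname{span}\{P,tP,\dots,t^{r-1}P\}$$
defines a map $\mathbb{RP}^N\to\mathrm{Gr}(n,r)\subset M$. It pulls $\gamma$ back to $L^{\oplus r}$, so it pulls $\mathcal G$ back to a trivial bundle. By Lemma 2.1, the pullback of $TM$ has $\iota=ar$.

Apply Lemma C.1 to the pullbacks of $S^0,\dots,S^J$. All have rank at most $\kappa$, so there are integers $0\le j_i\le\dim S^i$ with
$$ar+j_0-\sum_{i\ge1}j_i\equiv0\pmod{2^{\ell+2}}.$$
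The left side is at least $ar-(d+\delta)=g-\delta>0$. It is at most $ar+\delta<d+2g\le3d<2^{\ell+2}$. This contradiction proves the first assertion. The second follows from the first and the families (3). ∎
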